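# Sharp Sampling Thresholds for Spline Confidence Envelopes of the Covariance Function Under Correlated Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$ independent curves observed on a regular grid of $N$ points, with measurement errors whose covariance at lag $k$ is $O(k^{-\tau})$. The covariance function is $\gamma$-Hölder on each side of the diagonal, curves and errors satisfy fourth-moment conditions, and the limiting variance is positive. An asymptotically exact simultaneous envelope, as narrow as the one for fully observed curves, is attainable in all such models if and only if $N\gg n^{1/(2\gamma)+1/(2\tau)}$. For finite but unknown rank the condition becomes $N\gg\max\{n^{1/(2\gamma)}\Lambda_n,n^{1/(2\tau)}\}$, with an explicit logarithmic factor $\Lambda_n$. For independent or geometrically correlated errors the condition is $N\gg n^{1/(2\gamma)}\log n$, whatever the rank. The thresholds are attained by trimmed tensor product splines tuned to $\gamma$ and $\tau$, and a multiplier bootstrap makes the envelopes feasible.

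**Keywords:** B-spline, confidence envelope, correlated errors, covariance function, functional data, oracle efficiency.

## 1 Introduction

Many methods of functional data analysis, principal components above all, start from an estimate of the covariance function [16]. Inference on its shape calls for a region that covers the whole surface. Such regions are usually justified for independent measurement errors, although errors on a fine grid are often serially correlated [11]. Correlated errors locally resemble signal [15], so it matters how fine the grid must be before their effect can be removed.

Let $\eta_1,\dots,\eta_n$ be i.i.d. copies of a process $\eta$ on $[0,1]$ with mean $m$ and covariance $G$, and put $Z=\eta-m$. The data are
$$Y_{ij}=\eta_i(j/N)+e_{ij},\qquad 1\le i\le n,\quad 1\le j\le N=N_n. \tag{1}$$
Let $\mathbb G$ be the centered Gaussian field with the covariance of $(x,x')\mapsto Z(x)Z(x')$, and let $V(x,x')$ be its variance. Write $Q_{1-\alpha}$ for the $1-\alpha$ quantile of $\sup|\mathbb G|V^{-1/2}$. These quantities determine the usual envelope for curves seen completely and without error. We seek an estimator based on (1) such that
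$$\lim_{n\to\infty}P\Big\{\sup_{x,x'}n^{1/2}\big|\hat G(x,x')-G(x,x')\big|V^{-1/2}(x,x')\le Q_{1-\alpha}\Big\}=1-\alpha. \tag{2}$$

Cao, Wang, Li and Yang [5, Theorem 2.2 of the report] obtained (2) for splines of order $p$. They assume finite rank, independent scores, a smooth mean, independent errors, more than four moments, and $N\gg n^{3/(2p)}$. Berger and Holzmann [3] proved a uniform central limit theorem for $\gamma$-smooth covariances when $N\ge n^{1/(2\gamma)}(\log n)^{1+\delta}$, $\delta>0$. They assume Hölder paths and independent sub-Gaussian errors, and they also give minimax rates. Cai, Li and Hu [4] treat random designs from sparse to dense, with independent errors and more than four moments.

For dependent errors, Beran and Liu [2] derived functional limit theorems for kernel estimators, and spline inference is studied in [12, 19]. Descary and Panaretos [8] separate a finite-rank analytic covariance from a banded one by matrix completion. To our knowledge, the exact condition for (2) under correlated errors has not been determined.

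In this paper we determine it. Suppose that error covariances decay like $k^{-\tau}$, where $\tau=\infty$ stands for geometric decay and then $n^{1/(2\tau)}=1$. Put
$$\Lambda_n=\begin{cases}(\log n)^{1/\tau},&\tau<1,\\ \log n\,\log\log n,&\tau=1,\\ \log n,&1<\tau\le\infty.\end{cases}$$
Under the smoothness, fourth-moment and nondegeneracy assumptions of Section 2, one estimator achieves (2) in all models if and only if
$$N\gg n^{1/(2\gamma)}\max\{\Lambda_n,\;n^{1/(2\tau)}\}. \tag{3}$$
One estimator achieves it in all models of finite rank if and only if
$$N\gg\max\{n^{1/(2\gamma)}\Lambda_n,\;n^{1/(2\tau)}\}. \tag{4}$$
Thus the costs of discretization and of error correlation multiply in general, while under finite rank only the larger one is paid. Within our class of errors, no rate of eigenvalue decay can replace finite rank.

Two special cases of sufficiency have precedents. For independent errors, the order $n^{1/(2\gamma)}\log n$ is essentially that of [3, 4], under stronger moment conditions. For $\tau<1$, balancing the two biases of an ordinary smoother, as in [2], already leads to the exponent in (3). The contributions here are sufficiency of (3) for $\tau>1$, the finite-rank threshold (4), necessity of both for every $\tau$, and validity under fourth moments. We use a new estimator and treat only the regular grid.

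The construction borrows several ideas: smoothing on one side of the diagonal [14, 3], deleting a band and completing a low-rank matrix [8, 9], trimmed means [13], and robust estimation along a chain of approximations [1].

Section 2 defines the estimators and states the results. Section 3 analyzes the estimation error, and Section 4 constructs feasible envelopes. All proofs are in the Appendix.

## 2 Main results

We work on $T=\{t=(x,x'):0\le x\le x'\le1\}$ and extend functions to the square by symmetry. Fix an integer $p\ge\gamma$. For a level $\ell\ge2$, let $I_{\ell,J}=((J-1)2^{-\ell},J2^{-\ell}]$, $1\le J\le2^\ell$, with $0$ added to the first interval.

Let $\mathcal H_\ell$ consist of the functions on $T$ that are polynomials of degree less than $p$ in each variable on every cell $(I_{\ell,J}\times I_{\ell,J'})\cap T$, $J\le J'$. Its tensor product B-spline basis $\{B_{\ell\nu}\}$, with knots of full multiplicity, has at most $p^24^\ell$ elements. They are nonnegative and sum to one.

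If the curves were known, one could compute the oracle estimator
$$\tilde G(x,x')=\frac1{n-1}\sum_{i=1}^n\{\eta_i(x)-\bar\eta(x)\}\{\eta_i(x')-\bar\eta(x')\}.$$
We imitate it in two steps, with a third step for finite rank.

*Separated fits.* For $y\in\mathbb R^N$, let $P_{\ell,J}y$ be the least squares polynomial of degree less than $p$ fitted to the points $(j/N,y_j)$ with $j/N\in I_{\ell,J}$. For a cell $(J,J')$, put $(J_*,J_*')=(J,J')$ if $J'-J\ge2$. Otherwise put $J_*=\min(J,2^\ell-2)$ and $J_*'=J_*+2$. On that cell define
$$S_\ell(y;t)=P_{\ell,J_*}y(x)\;P_{\ell,J_*'}y(x'). \tag{5}$$
The two factors always use intervals at least $2^{-\ell}$ apart.

*Trimming.* For a pair $\mathbf i=\{i,i'\}$ of subjects, let $D_{\mathbf i}=2^{-1/2}(Y_{ij}-Y_{i'j})_{j=1}^N$. Write $U[f]$ for the average of $f(\mathbf i)$ over all $\binom n2$ pairs. With $S_1=0$, expand
$$S_\ell(D_{\mathbf i};\cdot)-S_{\ell-1}(D_{\mathbf i};\cdot)=\sum_\nu W_{\ell\nu}(\mathbf i)B_{\ell\nu}.$$
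For each $(\ell,\nu)$, replace by zero the $4\ell n$ values $W_{\ell\nu}(\mathbf i)$ of largest modulus, breaking ties by a fixed rule. Call the result $\check W_{\ell\nu}$. Given a finest knot spacing $h=2^{-\ell_n}$, set
$$H_{\mathbf i}(t)=\sum_{\ell=2}^{\ell_n}\sum_\nu\check W_{\ell\nu}(\mathbf i)B_{\ell\nu}(t),\qquad \hat G_{\rm s}(t)=U[H(t)]. \tag{6}$$

*Completion.* For an integer $q$, consider the three interlaced grids $\{(3b+a)/(3q):0\le b<q\}$, $a=0,1,2$. Any point is closer than $1/(6q)$ to at most one of them. For each $t$ we can therefore choose, by a fixed rule, two different grids $\mathcal A,\mathcal A'$ at distance at least $1/(6q)$ from $x$ and $x'$ respectively. In vector and matrix notation, define
$$\hat G_{\rm c}(t)=q^{-1}\hat G_{\rm s}(x,\mathcal A)\,\{q^{-1}\hat G_{\rm s}(\mathcal A',\mathcal A)\}^{-}\,\hat G_{\rm s}(\mathcal A',x'). \tag{7}$$
Here $\mathbf M^-$ is the Moore–Penrose inverse taken after the singular values of $\mathbf M$ below $n^{-1/4}$ have been set to zero.

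Let $\rho(u)=(1+u)^{-\tau}$ if $\tau<\infty$, and $\rho(u)=e^{-c_0u}$ for some $c_0>0$ if $\tau=\infty$. For $L\ge1$, let $v(L)$ be $L^{-\tau}$, $L^{-1}\log(eL)$ or $L^{-1}$ according as $\tau<1$, $\tau=1$ or $\tau>1$. Put $v(L)=1$ for $L<1$. The assumptions are as follows, with constants independent of $n$.

**(A1)** $G\in C^\gamma(T)$ for some $\gamma>0$. That is, $G$ has continuous derivatives on $T$ up to order $\lceil\gamma\rceil-1$, and those of that order are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$.

**(A2)** $EZ^4(0)<\infty$, and $E|Z(x)-Z(x')|^4\le C|x-x'|^{4\beta}$ for some $\beta>0$.

**(A3)** The vectors $(\eta_i,e_{i1},\dots,e_{iN})$ are i.i.d. in $i$. The law of $\eta$ is fixed, while that of the errors may depend on $n$. Moreover $Ee_{1j}=0$, $E\{Z_1(x)e_{1j}\}=0$ and $|Ee_{1j}e_{1k}|\le C\rho(|j-k|)$.

**(A4)** If $\bar e=\sum_ja_je_{1j}$ is a sum over any $L$ consecutive indices with $|a_j|\le1/L$, then
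$$E\bar e^4+\sup_xE\{Z_1^2(x)\bar e^2\}\le Cv(L).$$

**(A5)** $V(t)>0$ for all $t\in T$.

Nothing is assumed about $m$. The scores may be dependent, the paths may jump, and the errors need not be stationary. Assumption (A3) gives $E\bar e^2\le Cv(L)$. For errors independent of $\eta$, (A4) therefore follows from (A3) whenever $E\bar e^4\le CE\bar e^2$. This covers bounded errors, Gaussian errors, and linear processes with i.i.d. innovations having four moments. It also covers independent errors with bounded fourth moments.

The knot spacing is required to satisfy
$$\Lambda_n/N\ll h\ll n^{-1/(2\gamma)},\qquad \log(1/h)=O(\log n). \tag{8}$$
We distinguish two cases.

- **General case:** (A1)–(A4) and (8) hold, $Nh\gg n^{1/(2\tau)}$, and $\hat G=\hat G_{\rm s}$.
- **Finite-rank case:** (A1)–(A4) and (8) hold, $G$ has finite rank $\kappa\ge1$, and $\hat G=\hat G_{\rm c}$ with $q\to\infty$, $qh\to0$ and $N/q\gg n^{1/(2\tau)}$.

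Such tuning parameters exist under (3) and (4) respectively; see Section 4. Below, $\rightsquigarrow$ denotes weak convergence in the space of bounded functions on $T$ with the supremum norm $\|\cdot\|_\infty$.

**Proposition 2.1.** *In either case, $\hat G(t)-\tilde G(t)=o_p(n^{-1/2})$ for each $t$. If $n^{1/2}(\tilde G-G)$ is asymptotically tight, as it always is in the finite-rank case, then $\|\hat G-\tilde G\|_\infty=o_p(n^{-1/2})$.*

The uniform limit theorem for $\hat G$ does not need tightness of the oracle.

**Theorem 2.1.** *In either case, $\mathbb G$ has a continuous version and $n^{1/2}(\hat G-G)\rightsquigarrow\mathbb G$. If (A5) also holds, then (2) holds for every $\alpha\in(0,1)$.*

The next theorem shows that no estimator can do with a coarser grid, even if the envelope is widened by a constant factor. Its counterexamples do not change with $n$.

**Theorem 2.2.** *Fix $\gamma$, $\tau$, the sequence $N_n$, and numbers $\alpha,\epsilon\in(0,1)$ and $A\ge1$. Let $\check G_n$ be any sequence of estimators. In each of the situations below there is a model satisfying (A1)–(A5) in which*
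$$\liminf_{n\to\infty}P\Big\{\sup_Tn^{1/2}|\check G_n-G|V^{-1/2}\le AQ_{1-\alpha}\Big\}\le\epsilon. \tag{9}$$
*In this model $\eta$ is Gaussian, and the errors are the first $N$ terms of a fixed Gaussian sequence independent of $\eta$.*

*(a) If (4) fails, the model can be chosen with rank one and stationary errors.*

*(b) If (3) fails, the model can be chosen with stationary errors.*

*(c) If (3) fails and positive numbers $\bar\lambda_k$ are given, the model can be chosen with $G\in C^\gamma([0,1]^2)$ and eigenvalues $\lambda_k\le\bar\lambda_k$ for all $k\ge2$. Here the errors may be nonstationary.*

**Corollary 2.1.** *Fix $\gamma,\tau,\alpha$ and $N_n$. Some sequence of estimators satisfies (2) in every model obeying (A1)–(A5) if and only if (3) holds. Some sequence does so in every such model of finite rank if and only if (4) holds.*

**Remark 1.** The assumptions of the report [5] imply (A1)–(A4) with $\tau=\infty$. There $\gamma=p_2-1+\nu$, where $p_2\ge2$ is the spline order and $\nu$ the Hölder exponent. Their statement implicitly requires (A5), and their condition $N\gg n^{3/(2p_2)}$ is strictly stronger than (3). With $\gamma=p_2=2$, for example, they need $N\gg n^{3/4}$ for independent errors. The sharp thresholds for $\gamma=2$ are:

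| Error covariance at lag $k$ | Any rank | Finite rank |
|---|---|---|
| $O(k^{-1/2})$ | $n^{5/4}$ | $n$ |
| $O(k^{-1})$ | $n^{3/4}$ | $n^{1/2}$ |
| $O(k^{-2})$ | $n^{1/2}$ | $n^{1/4}\log n$ |
| zero, or geometric decay | $n^{1/4}\log n$ | $n^{1/4}\log n$ |

**Remark 2.** Suppose instead that each curve is first smoothed by an orthogonal projection $\mathbf P$ of rank $K$. Errors with covariance matrix $\boldsymbol\Sigma$ then add $N^{-1}\mathrm{tr}(\mathbf P\boldsymbol\Sigma\mathbf P)\ge\lambda_{\min}(\boldsymbol\Sigma)K/N$ to the average variance. If $\lambda_{\min}(\boldsymbol\Sigma)$ is bounded below, making both this term and $K^{-\gamma}$ of order $o(n^{-1/2})$ requires $N\gg n^{1/2+1/(2\gamma)}$. Condition (3) is weaker by a power of $n$ whenever $\tau>1$.

## 3 Error structure for the trimmed spline estimator

Let $\bar G(t)=ES_{\ell_n}(D_{\mathbf i};t)$ be the mean of the untrimmed estimator. We split the error as
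$$\hat G_{\rm s}-G=(\bar G-G)+(\hat G_{\rm s}-\bar G).$$
Error correlation affects the first term only through lags of at least $Nh$.

**Proposition 3.1.** *Under (A1), (A3) and (8), uniformly in $t\in T$,*
$$|\bar G(t)-G(t)|\le Ch^\gamma+C\rho\big(N\max\{h,\;x'-x-6h\}\big).$$

The second term behaves like the oracle as soon as (8) holds.

**Proposition 3.2.** *Under (A2)–(A4) and (8), $n^{1/2}(\hat G_{\rm s}-\bar G)\rightsquigarrow\mathbb G$, and*
$$(\hat G_{\rm s}-\bar G)(t)-(\tilde G-G)(t)=o_p(n^{-1/2})$$
*for each $t$. The last relation is uniform in $t$ if $n^{1/2}(\tilde G-G)$ is asymptotically tight.*

These propositions explain the two thresholds. Near the diagonal the bias is bounded by $h^\gamma+\rho(Nh)$, which leads to (3). Away from the diagonal the second term improves to $\rho(cN)$, which leads to (4). A finite-rank kernel can be rebuilt from its values outside a thin band, and (7) does this.

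## 4 Implementation

Let $N_n^*$ be the right side of (3) or (4), as appropriate, and put $w_n=\min\{\log n,(N/N_n^*)^{1/2}\}$. If $N\gg N_n^*$, then
$$h\asymp n^{-1/(2\gamma)}/w_n,\qquad q=\lceil w_n\rceil$$
meet all the tuning conditions. The rank is never needed.

In the finite-rank case, slightly more data remove the need to know $\gamma$ and $\tau$, apart from the bound $\gamma\le p$. If $n^\theta\le N\le n^C$ with $\theta>\max\{1/(2\gamma),1/(2\tau)\}$, one can take $h\asymp e^{\sqrt{\log n}}/N$ and $q=\lceil\log n\rceil$.

To estimate $V$ and $Q_{1-\alpha}$, we apply the jackknife multiplier bootstrap [6] to the trimmed surfaces in (6). With independent standard normal multipliers $g_i$, put
$$\hat\Psi_i=\frac2{n-1}\sum_{i'\ne i}H_{\{i,i'\}}-2\hat G_{\rm s},\qquad \hat V=\frac1n\sum_{i=1}^n\hat\Psi_i^2,\qquad \hat{\mathbb G}=n^{-1/2}\sum_{i=1}^ng_i\hat\Psi_i.$$
Let $\hat Q_{1-\alpha}$ be the $1-\alpha$ quantile of $\sup_T|\hat{\mathbb G}|\hat V^{-1/2}$ given the data, with $0/0=0$. No model for the errors is fitted.

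**Theorem 4.1.** *In either case of Section 2, under (A5), $\|\hat V-V\|_\infty\to0$ and $\hat Q_{1-\alpha}\to Q_{1-\alpha}$ in probability. The envelope*
$$\hat G\pm n^{-1/2}\hat Q_{1-\alpha}\hat V^{1/2}$$
*covers $G$ on all of $[0,1]^2$ with probability tending to $1-\alpha$.*

These results are asymptotic. The trimming constant was chosen to keep the proofs short, and we have not studied its finite-sample effect.

## APPENDIX

Constants $C,c>0$ do not depend on $n$, the level, or $t$. We write $\|X\|_r=(E|X|^r)^{1/r}$ and take $n$ large.

### A.1 Preliminaries

The function $v$ is nonincreasing, $Lv(L)$ is nondecreasing, and
$$v(aL)\le Ca^{-c}v(L)\qquad(a,L\ge1). \tag{A.1}$$
Since $v(\Lambda_n)\log n\asymp1$, it follows that
$$v(L_n)\log n\to0\iff L_n\gg\Lambda_n. \tag{A.2}$$

**Lemma A.1.** *Let $N2^{-\ell}\ge p+1$, and let $I_{\ell,J}$ contain $L\asymp N2^{-\ell}$ grid points. Then $P_{\ell,J}y(x)=\sum_{j/N\in I_{\ell,J}}w_j(x)y_j$, where the weights reproduce polynomials of degree less than $p$. Also $|w_j(x)|\le C/L$ if $x$ is within $2^{1-\ell}$ of $I_{\ell,J}$.*

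*Proof.* Reproduction is a property of least squares. Map the grid points affinely to $1/L,\dots,1$. Then $x$ maps to a point $u$ in a fixed bounded set.

With $\mathbf b(u)=(1,u,\dots,u^{p-1})^{\rm T}$, the weights are $L^{-1}\mathbf b(u)^{\rm T}\mathbf M_L^{-1}\mathbf b(j/L)$, where $\mathbf M_L=L^{-1}\sum_j\mathbf b(j/L)\mathbf b(j/L)^{\rm T}$. These matrices are positive definite for $L\ge p$ and converge to the Hilbert matrix. Their inverses are therefore bounded. □

Define
$$H^0_{\mathbf i}(t)=\tfrac12(Z_i-Z_{i'})(x)\,(Z_i-Z_{i'})(x'),\qquad s_\ell=2^{-\beta\ell}+v(N2^{-\ell})^{1/2}.$$
Note that $U[H^0]=\tilde G$.

**Lemma A.2.** *Under (A2)–(A4) and (8), for $2\le\ell\le\ell_n$,*
$$\|S_\ell(D_{\mathbf i};t)-H^0_{\mathbf i}(t)\|_2\le Cs_\ell,\qquad \|W_{\ell\nu}\|_2\le Cs_\ell.$$
*For fixed $(\ell,\nu)$, the variables $W_{\ell\nu}^2$ are uniformly integrable as $n$ varies.*

*Proof.* The mean cancels in $D_{\mathbf i}$, so $D_{\mathbf i}=D^Z+D^e$, a signal part plus an error part. The weights sum to one and have bounded absolute sum. Hence (A2) gives
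$$\|P_{\ell,J_*}D^Z(x)-D^Z(x)\|_4\le C2^{-\beta\ell},$$
and the same holds at $x'$. The product of the signal parts in (5) is thus within $C2^{-\beta\ell}$ of $H^0$ in $L^2$.

Each mixed product has $L^2$ norm at most $Cv(N2^{-\ell})^{1/2}$. This follows from Minkowski's inequality, (A4), the bound $E\bar e^2\le Cv(L)$, and independence of the two subjects. The product of the error parts obeys the same bound, by (A4) and the Cauchy–Schwarz inequality. This proves the first claim.

A coefficient $W_{\ell\nu}$ is a linear combination of the values of $S_\ell-S_{\ell-1}$ at $p^2$ points of its cell, with weights depending only on $p$. On diagonal cells, take a tensor grid in the upper left quarter. The second claim follows, since $s_{\ell-1}\le Cs_\ell$ and, for $\ell=2$, $\|H^0(t)\|_2\le C$.

Now fix $\ell$. The part of $W_{\ell\nu}$ that involves errors tends to zero in $L^2$. The remaining part is a linear combination of products $D^Z(x)D^Z(x')$ whose weights have bounded absolute sum. By (A2) these products form a compact set in $L^2$, so their squares are uniformly integrable. The de la Vallée-Poussin criterion and Jensen's inequality extend this to such combinations. □

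**Lemma A.3.** *Let $W(\mathbf i)$ be a symmetric function of two of $n$ i.i.d. observations, with $EW^2\le s^2$ and $s>0$. For an integer $z\ge1$, obtain $\check W$ by setting to zero the $2zn$ values of largest modulus.*

*(a) With probability at least $1-4e^{-z}$,*
$$|U[\check W]-EW|\le Cs(z/n)^{1/2},\qquad U[\check W^2]\le Cs^2,$$
*where $C$ is absolute.*

*(b) If $z$ is fixed and $W^2$ is uniformly integrable as $n$ varies, then $U[(W-\check W)^2]=o_p(1)$ and $U[|W-\check W|]=o_p(n^{-1/2})$.*

*Proof.* We use Bernstein's inequality for U-statistics [10, Section 5]. If $|f|\le b$ and $Ef^2\le\sigma^2$, then
$$P\{U[f]-Ef>3\sigma(z/n)^{1/2}+2bz/n\}\le e^{-z}. \tag{A.3}$$
Put $M=4s(n/z)^{1/2}$ and $W'=W1\{|W|\le M\}$.

Apply (A.3) to $1\{|W|>M\}$, whose mean is at most $z/(16n)$. With probability at least $1-e^{-z}$, fewer than $(3z/n)\binom n2<2zn$ values exceed $M$ in modulus, so all of them are trimmed. On this event $|\check W|\le|W'|$. Also $\check W$ and $W'$ differ, by at most $M$, on a proportion at most $8z/n$ of the pairs. Therefore
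$$|U[\check W]-U[W']|\le32s(z/n)^{1/2}.$$
Next, $|EW'-EW|\le s^2/M$. Applying (A.3) to $W'$ and $-W'$ gives $|U[W']-EW'|\le11s(z/n)^{1/2}$. Applying it to $W'^2$, with $b=M^2$ and $\sigma=Ms$, gives $U[W'^2]\le45s^2$. This proves (a).

For any constant $M'$,
$$E\,U[(W-\check W)^2]\le8zM'^2/n+E[W^21\{|W|>M'\}].$$
Letting $n\to\infty$ and then $M'\to\infty$ proves the first part of (b). The second follows from $U[|W-\check W|]^2\le(8z/n)U[(W-\check W)^2]$. □

We also use the following criterion [17, Theorems 1.5.4 and 1.5.6]. A sequence $X_n$ of random bounded functions is asymptotically tight if and only if two conditions hold. First, $X_n(t)=O_p(1)$ for each $t$. Second, for every $\epsilon>0$ there is a finite partition of $T$ such that
$$\limsup_nP(\text{the oscillation of }X_n\text{ on some part exceeds }\epsilon)<\epsilon.$$
Asymptotic tightness and finite-dimensional convergence imply weak convergence. A sequence in a fixed space $\mathcal H_r$ with $O_p(1)$ coefficients satisfies the criterion, as one sees by subdividing the cells.

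### A.2 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* By (A3),
$$\bar G(t)=\sum_{j,k}w_j(x)w_k(x')\{G(j/N,k/N)+Ee_{1j}e_{1k}\},$$
where $j/N\in I_{\ell_n,J_*}$ and $k/N\in I_{\ell_n,J_*'}$. Each point $(j/N,k/N)$ lies in the convex set $T$, within $3h$ of $t$ in both coordinates.

The weights reproduce the Taylor polynomial of $G$ at $t$ of degree $\lceil\gamma\rceil-1$, and the remainder is $O(h^\gamma)$. Finally, $(k-j)/N\ge\max\{h,x'-x-6h\}$, which bounds the error covariances. □

*Proof of Proposition 3.2.* By (A2), $\|\mathbb G(t)-\mathbb G(t')\|_2\le C|t-t'|^\beta$. Being Gaussian, $\mathbb G$ has a continuous version.

For $r\ge2$, put $\epsilon_{n,r}=\sum_{r<\ell\le\ell_n}\ell^{1/2}s_\ell$. By (A.1),
$$\epsilon_{n,r}\le\sum_{\ell>r}\ell^{1/2}2^{-\beta\ell}+C\{\ell_nv(Nh)\}^{1/2}.$$
Hence (8) and (A.2) give $\lim_{r\to\infty}\limsup_n\epsilon_{n,r}=0$.

Apply Lemma A.3(a) to each $W_{\ell\nu}$ with $z=2\ell$ and $s=Cs_\ell$. Let $\mathcal E_{n,r}$ be the event that its conclusions hold for all $r<\ell\le\ell_n$ and all $\nu$. Then
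$$P(\mathcal E_{n,r}^c)\le4p^2\sum_{\ell>r}(4e^{-2})^\ell, \tag{A.4}$$
which tends to zero as $r\to\infty$, uniformly in $n$.

Write
$$X_n=n^{1/2}(\hat G_{\rm s}-\bar G)=n^{1/2}\sum_{\ell,\nu}(U[\check W_{\ell\nu}]-EW_{\ell\nu})B_{\ell\nu},$$
and let $X_{n,r}$ be the part with $\ell\le r$. The basis functions form a partition of unity, so
$$\|X_n-X_{n,r}\|_\infty\le C\epsilon_{n,r}\quad\text{on }\mathcal E_{n,r}. \tag{A.5}$$
For fixed $r$, Lemmas A.2 and A.3(b) show that trimming changes each of the finitely many coefficients of $X_{n,r}$ by $o_p(1)$. Since $\mathrm{var}\,U[f]\le2Ef^2/n$, these coefficients are $O_p(1)$. By (A.4), (A.5) and the criterion above, $X_n$ is asymptotically tight.

For fixed $t$, the same argument gives
$$X_{n,r}(t)-n^{1/2}(\tilde G-G)(t)=n^{1/2}(U[f]-Ef)+o_p(1),$$
where $f(\mathbf i)=S_r(D_{\mathbf i};t)-H^0_{\mathbf i}(t)$. The first term on the right has variance at most $Cs_r^2$, and $s_r\to2^{-\beta r}$ as $n\to\infty$. Letting $r\to\infty$ proves the pointwise relation.

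The multivariate central limit theorem for sample covariances now identifies the finite-dimensional limits of $X_n$ as those of $\mathbb G$. Thus $X_n\rightsquigarrow\mathbb G$. If the oracle process is asymptotically tight, so is its difference from $X_n$. That difference tends to zero pointwise, hence uniformly. □

### A.3 Proofs of Proposition 2.1 and Theorem 2.1

*General case.* We have $h^\gamma=o(n^{-1/2})$ and $\rho(Nh)=o(n^{-1/2})$. For $\tau=\infty$ the latter uses $Nh\gg\log n$. Proposition 2.1 and the weak convergence now follow from Propositions 3.1 and 3.2.

*Finite-rank case.* Write $Z(x)=\boldsymbol\phi(x)^{\rm T}\boldsymbol\xi$. Here $\boldsymbol\phi=(\phi_1,\dots,\phi_\kappa)^{\rm T}$ is continuous, $\int\boldsymbol\phi\boldsymbol\phi^{\rm T}=\mathrm{diag}(\lambda_1,\dots,\lambda_\kappa)$, and $E\boldsymbol\xi\boldsymbol\xi^{\rm T}=\mathbf I$. The scores are linear combinations of $\kappa$ values of $Z$, so they have four moments.

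If $\boldsymbol\Xi$ is the sample covariance matrix of the scores, then
$$\tilde G(x,x')=\boldsymbol\phi(x)^{\rm T}\boldsymbol\Xi\,\boldsymbol\phi(x').$$
Hence $n^{1/2}(\tilde G-G)\rightsquigarrow\mathbb G$, and the uniform part of Proposition 3.2 applies.

If $x'-x\ge1/(6q)$, then $x'-x-6h\ge1/(12q)$ for large $n$. Also $\rho\{N/(12q)\}=o(n^{-1/2})$; for $\tau=\infty$ this uses $N/q\gg Nh\gg\log n$. Propositions 3.1 and 3.2 therefore give
$$\delta_n:=\sup_{|x-x'|\ge1/(6q)}|\hat G_{\rm s}-\tilde G|(x,x')=o_p(n^{-1/2}). \tag{A.6}$$
Every entry used in (7) lies in this region.

Fix one of the six pairs $(\mathcal A,\mathcal A')$. Let $\boldsymbol\Phi$ and $\boldsymbol\Phi'$ be the $q\times\kappa$ matrices with rows $q^{-1/2}\boldsymbol\phi(a)^{\rm T}$, for $a\in\mathcal A$ and $a\in\mathcal A'$ respectively. By Riemann sums, both Gram matrices tend to $\mathrm{diag}(\lambda_k)$. Also $\boldsymbol\Xi\to\mathbf I$ in probability. With probability tending to one,
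$$\tilde{\mathbf M}=q^{-1}\tilde G(\mathcal A',\mathcal A)=\boldsymbol\Phi'\boldsymbol\Xi\boldsymbol\Phi^{\rm T}$$
thus has rank $\kappa$ and nonzero singular values at least $c$. Its Moore–Penrose inverse is $\tilde{\mathbf M}^+=(\boldsymbol\Phi^{\rm T})^+\boldsymbol\Xi^{-1}\boldsymbol\Phi'^{+}$. This gives the exact identity
$$q^{-1}\tilde G(x,\mathcal A)\,\tilde{\mathbf M}^+\,\tilde G(\mathcal A',x')=\tilde G(x,x'). \tag{A.7}$$

The matrix $\hat{\mathbf M}=q^{-1}\hat G_{\rm s}(\mathcal A',\mathcal A)$ is within $\delta_n$ of $\tilde{\mathbf M}$ in spectral norm. By Weyl's inequality, with probability tending to one the threshold $n^{-1/4}$ keeps exactly $\kappa$ singular values. These are at least $c/2$, and the thresholded matrix is within $2\delta_n$ of $\tilde{\mathbf M}$.

For matrices of equal rank, Wedin's bound [18] gives
$$\|\mathbf M_1^+-\mathbf M_2^+\|\le2\|\mathbf M_1^+\|\,\|\mathbf M_2^+\|\,\|\mathbf M_1-\mathbf M_2\|.$$
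Hence $\|\hat{\mathbf M}^--\tilde{\mathbf M}^+\|=O_p(\delta_n)$.

The vectors $q^{-1/2}\hat G_{\rm s}(x,\mathcal A)$ and $q^{-1/2}\hat G_{\rm s}(\mathcal A',x')$ are within $\delta_n$ of their oracle versions in Euclidean norm. The norms of the latter are uniformly $O_p(1)$. Comparing (7) with (A.7) yields $\|\hat G_{\rm c}-\tilde G\|_\infty=o_p(n^{-1/2})$. This proves Proposition 2.1 and the weak convergence.

*Coverage.* Under (A5), the continuous function $V$ is bounded away from zero. Let $F$ be the distribution function of $\sup|\mathbb G|V^{-1/2}$. The supremum of the modulus of a bounded separable centered Gaussian process with unit variances has no atoms [7, Corollary 2.1]. So $F$ is continuous, and (2) follows from the continuous mapping theorem. □

### A.4 Proof of Theorem 4.1

For a function $f$ of pairs, put
$$\Psi_i[f]=\frac2{n-1}\sum_{i'\ne i}f(\{i,i'\})-2U[f],$$
and let $|a|_n^2=n^{-1}\sum_ia_i^2$. Jensen's inequality gives
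$$|\Psi[f]|_n^2\le4U[f^2]. \tag{A.8}$$

Fix $t$, and split $H(t)-H^0(t)$ into three parts, measured in the norm $U[(\cdot)^2]^{1/2}$.

- The levels above $r$ contribute at most $C\epsilon_{n,r}$ on $\mathcal E_{n,r}$.
- Trimming at levels up to $r$ contributes $o_p(1)$, by Lemma A.3(b).
- The remainder $S_r-H^0$ has expected squared norm at most $Cs_r^2$.

Letting $n\to\infty$ and then $r\to\infty$, (A.8) shows that $|\hat\Psi(t)-\Psi[H^0(t)]|_n=o_p(1)$. A direct calculation gives
$$\Psi_i[H^0(t)]=\frac n{n-1}(Z_i-\bar Z)(x)\,(Z_i-\bar Z)(x')-\tilde G(t).$$
By the law of large numbers,
$$n^{-1}\sum_i\hat\Psi_i(t)\hat\Psi_i(t')\to\mathrm{cov}\{\mathbb G(t),\mathbb G(t')\}\quad\text{in probability}. \tag{A.9}$$

Given the data, the coefficient of $B_{\ell\nu}$ in $\hat{\mathbb G}$ is centered Gaussian with variance at most $4U[\check W_{\ell\nu}^2]$. On $\mathcal E_{n,r}$ this is at most $Cs_\ell^2$ for $\ell>r$. The expected largest modulus among the coefficients of level $\ell$ is then at most $C\ell^{1/2}s_\ell$. So the levels above $r$ have conditional expected supremum norm at most $C\epsilon_{n,r}$. The remaining coefficients are $O_p(1)$, and hence $\hat{\mathbb G}$ is asymptotically tight.

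Similarly, on $\mathcal E_{n,r}$ the function $\hat V^{1/2}=|\hat\Psi|_n$ is uniformly within $C\epsilon_{n,r}$ of
$$\Big|\sum_{\ell\le r,\nu}\Psi[\check W_{\ell\nu}]B_{\ell\nu}\Big|_n.$$
On the cells of level $r$, this function has Lipschitz constant $O_p(1)$. Thus $\hat V^{1/2}$ is asymptotically tight, and (A.9) gives $\|\hat V-V\|_\infty=o_p(1)$.

Take two independent multiplier sequences. By (A.9) and tightness, the corresponding copies of $\hat{\mathbb G}$ converge jointly to independent copies of $\mathbb G$. Let $\hat F$ be the conditional distribution function of $\sup|\hat{\mathbb G}|\hat V^{-1/2}$. It follows that $E\hat F(z)\to F(z)$ and $E\hat F^2(z)\to F^2(z)$. Therefore $\hat F(z)\to F(z)$ in probability.

By Prékopa's theorem, applied to finite subsets of $T$, $F$ is log-concave. It is thus strictly increasing where $0<F<1$, and so $\hat Q_{1-\alpha}\to Q_{1-\alpha}$ in probability. Theorem 2.1 and Slutsky's lemma complete the proof. □

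### A.5 Proofs of Theorem 2.2 and Corollary 2.1

*Reduction.* Put $\beta_0=\min(\gamma,1)/2$. All our models will be centered Gaussian, with errors independent of $\eta$, and will satisfy
$$\|G-1\|_\infty\le\tfrac12,\qquad |G(t)-G(t')|\le|t-t'|^{\beta_0}. \tag{A.10}$$
Then (A2) holds, (A4) follows from (A3), and
$$V=G(x,x)G(x',x')+G^2(x,x')\in[1/2,9/2].$$
Also $E|\mathbb G(t)-\mathbb G(t')|^2\le C|t-t'|^{\beta_0}$ with an absolute constant. Dudley's entropy bound and Markov's inequality give $AQ_{1-\alpha}\sup V^{1/2}\le A'$, where $A'$ depends only on $A,\alpha,\gamma$.

We choose a subsequence $n_l$, write $N_l=N_{n_l}$, and construct models indexed by independent random parameters $\theta=(\theta_l)_{l\ge1}$. It suffices to show that, for all large $l$,
$$E_\theta P_\theta\{n_l^{1/2}\|\check G_{n_l}-G_\theta\|_\infty\le A'\}\le\epsilon. \tag{A.11}$$
Fatou's lemma then supplies a single $\theta$ satisfying (9).

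Each model perturbs the constant $1$ by a series whose terms tend to zero in $C^{\beta_0}$ norm, uniformly in $\theta$. We ensure (A.10) by thinning the subsequence after the constant $b$ below has been chosen. Throughout, $\psi$ is smooth and supported in $(0,1)$, with $0\le\psi\le1=\max\psi$.

*Case 1: $N\gg n^{1/(2\gamma)}\Lambda_n$ fails.* Put $h_l=n_l^{-1/(2\gamma)}$ and $L_l=N_lh_l$. By (A.2), the subsequence can be chosen with $v(L_l)\log n_l\ge c_1>0$. Thin it so that $M_l=\lfloor2^{-l}/h_l\rfloor\ge h_l^{-1/2}$.

Let $\theta_l$ be uniform on $\{1,\dots,M_l\}$, and let $b=3A'$. Take $Z=\xi\phi_\theta$, where $\xi\sim N(0,1)$ and
$$\phi_\theta(x)=1+b\sum_lh_l^\gamma\,\psi\{(x-2^{-l})/h_l-\theta_l+1\}.$$
The bumps have disjoint supports, so $G_\theta\in C^\gamma([0,1]^2)$. Since $G_\theta(0,\cdot)=\phi_\theta$, changing $\theta_l$ moves $G_\theta$ by at least $3A'n_l^{-1/2}$. Given the other parameters, the event in (A.11) therefore identifies $\theta_l$.

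Let the errors be stationary with autocovariance $\sigma^2r(k)$. For $\tau>1$ take $r(k)=1\{k=0\}$. For $\tau\le1$ take
$$r(k)=\sum_{j\ge0}2^{-j\tau}(1-|k|/2^j)_+\le C(1+|k|)^{-\tau}.$$
The Fejér kernel $\sum_k(1-|k|/M)_+e^{{\rm i}k\omega}$, for integer $M$, is nonnegative, and it is at least $4M/\pi^2$ when $M|\omega|\le\pi$. For every $\tau$, the spectral density $f$ of $r$ thus satisfies
$$f(\omega)\ge c\,(\pi/|\omega|)\,v(\pi/|\omega|),\qquad 0<|\omega|\le\pi.$$
The monotonicity of $v(L)$ and $Lv(L)$ now gives, for $L\ge1$,
$$1/f(\omega)\le C(1+L^2\omega^2)/\{Lv(L)\}.$$

Let $\mathbf R=(r(j-k))_{j,k\le N}$, and let $u\in\mathbb R^N$, extended by zero, have Fourier series $\hat u$. The Cauchy–Schwarz inequality and Parseval's identity yield
$$u^{\rm T}\mathbf R^{-1}u=\sup_{a\ne0}\frac{(u^{\rm T}a)^2}{a^{\rm T}\mathbf Ra}\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat u|^2}f\le\frac C{Lv(L)}\Big\{\sum_ju_j^2+L^2\sum_j(u_{j+1}-u_j)^2\Big\}.$$
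For a bump $\psi$ of width $h_l$ sampled on the grid, with $L=L_l\ge1$, this is at most $C/v(L_l)$. The same bound holds if $L_l<1$, because then $u$ has at most one nonzero entry and $f\ge c$.

Reveal the scores $\xi_i$ to the statistician. The Kullback–Leibler divergence between two values of $\theta_l$ is then at most
$$\frac{Cb^2}{\sigma^2v(L_l)}\le\frac{Cb^2\log n_l}{c_1\sigma^2}.$$
Since $\log M_l\ge(\log n_l)/(4\gamma)$, Fano's inequality bounds the probability of identifying $\theta_l$ by $Cb^2/(c_1\sigma^2)+o(1)$. A large $\sigma$ gives (A.11). This model has rank one and stationary errors, so it serves for (a), (b) and (c).

In the remaining cases we may assume that Case 1 does not occur. Then $N\to\infty$, and $\tau<\infty$. The $\theta_l$ are now uniform on $[0,1]$.

*Case 2: $N\gg n^{1/(2\tau)}$ fails.* Choose the subsequence with $N_l^{-\tau}\ge c_1n_l^{-1/2}$ and $N_{l+1}\ge2N_l$. Put $a_l=bN_l^{-\tau}$ and
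$$G_\theta\equiv1+\sum_l\theta_la_l,\qquad r_\theta(k)=1\{k=0\}+\sum_la_l\,(2-\theta_l-|k|/N_l)_+.$$
Triangular functions are positive definite, so $r_\theta$ is an autocovariance, and we assign it to the errors. It satisfies (A3), because $\sum_{l:2N_l>|k|}a_l\le C(1+|k|)^{-\tau}$.

At $n=n_l$ all lags satisfy $|k|<N_l$. The $l$th terms of $G_\theta$ and $r_\theta$ then add up to $a_l(2-|k|/N_l)$, so the law of the data does not depend on $\theta_l$. But $G_\theta(0,0)$ is affine in $\theta_l$ with slope $a_l$. The left side of (A.11) is therefore at most
$$2A'n_l^{-1/2}/a_l\le2A'/(bc_1). \tag{A.12}$$
Taking $b$ large proves (A.11). Cases 1 and 2 prove (a).

*Case 3: $N\gg n^{1/(2\gamma)+1/(2\tau)}$ fails.* Put $h_l=N_l^{-\tau/(\gamma+\tau)}$ and $L_l=N_lh_l$. Along a subsequence,
$$h_l^\gamma=L_l^{-\tau}\ge c_1n_l^{-1/2},\qquad h_1\le\tfrac12,\qquad h_{l+1}\le h_l/4,\qquad L_{l+1}\ge4L_l.$$
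Let $K(u,u')$ be a positive semidefinite kernel with $|K|\le1$ that vanishes for $|u-u'|\ge1$. Suppose that $K(u_0,u_0)=1$ for some $u_0\in[1,2]$. With $a_l=bh_l^\gamma$, define
$$G_\theta(x,x')=1+\sum_l\theta_la_lK(x/h_l,x'/h_l),$$
$$Ee_{1j}e_{1k}=1\{j=k\}+\sum_l(1-\theta_l)a_lK(j/L_l,k/L_l).$$
Assumption (A3) holds because $\sum_{l:L_l>|j-k|}a_l\le C(1+|j-k|)^{-\tau}$.

At $n=n_l$, the parameter $\theta_l$ cancels from the covariance of the data, while $G_\theta(u_0h_l,u_0h_l)$ has slope $a_l$ in $\theta_l$. So (A.12) applies again. It remains to choose $K$ and verify (A1).

For (c), take $K(u,u')=\psi(u-1)\psi(u'-1)$. The terms of the series have disjoint supports, so $G_\theta\in C^\gamma([0,1]^2)$. Each term has rank one, whence $\lambda_{k+1}\le\sum_{l\ge k}a_l$. Thinning makes this at most $\bar\lambda_{k+1}$ for all $k\ge1$.

For (b), let $d=\lceil\gamma\rceil$ and take $K(u,u')=K_0(|u-u'|)$, so that the errors are stationary. For $u\ge0$ set
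$$K_0(u)=\frac{\int\psi(s)\psi(s+u)\,ds}{\int\psi^2(s)\,ds}\ \text{ if }d=1,\qquad K_0(u)=\frac{\int(s-u)_+\psi(s)\,ds}{\int s\psi(s)\,ds}\ \text{ if }d\ge2.$$
The first is an autocorrelation and the second a mixture of triangular functions, so both kernels are positive semidefinite. In both cases $K_0$ is smooth on $[0,\infty)$, vanishes on $[1,\infty)$, and has $K_0^{(d)}(0)=0$. Thus $|K_0^{(d)}(u)|\le Cu\,1\{u\le1\}$.

On $T$ we have $G_\theta=1+g(x'-x)$, where $g(u)=\sum_l\theta_la_lK_0(u/h_l)$. The series for $g$ and its first $d-1$ derivatives converge uniformly. For $u>0$,
$$|g^{(d)}(u)|\le Cu\sum_{l:h_l\ge u}h_l^{\gamma-d-1}\le Cu^{\gamma-d}.$$
Integration shows that $g^{(d-1)}$ is Hölder with exponent $\gamma-d+1$, which is (A1). Cases 1 and 3 prove (b) and (c). □

*Proof of Corollary 2.1.* Sufficiency is Theorem 2.1 with the tuning of Section 4. Necessity is Theorem 2.2 with $A=1$ and $\epsilon<1-\alpha$. □
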